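\documentclass{article}
\usepackage{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{\textbf{Conditioning of Steerable Kernel Bases:\\ Sharp Limits for the Lorentz Group}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bases of steerable kernels can be obtained by solving the constraint at one point and steering along its orbit. We determine how well conditioned such bases can be, as measured by the worst-case cancellation between their terms. For the Lorentz group and irreducible complex feature types, the spin basis recently given by Garbarz has the worst possible growth on a massive orbit: $e^{2(n-1)\tau}$ at rapidity $\tau$, where $n$ is the number of basis kernels. A basis has bounded condition number exactly when it is triangular with respect to the Clebsch-Gordan basis, and on the light cone exactly when it is that basis up to scaling and order. For kernels of several four-momenta we find the best possible condition number of $N$ spanning kernels, up to constants that depend on the types and the base point. It is $(1+e^\tau/N)^{a}$ if the momenta span a plane and $(1+e^\tau/\sqrt N)^{b}$ if they span more, with explicit exponents. For any connected semisimple matrix group, we show that bases with bounded condition number exist for all feature types if and only if the orbit is real spherical.
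\end{abstract}

\tableofcontents

\section{Introduction}

An equivariant layer stores its kernel as a list of learnable weights, which multiply a fixed basis of steerable kernels. In exact arithmetic the choice of basis is immaterial. For a compact group it is also easy to choose well in finite precision, because steering is unitary: a basis that is orthonormal at one point is orthonormal on the whole orbit.

Boosts are not unitary, and for the Lorentz group the choice matters. Garbarz \cite{garbarz} constructs Lorentz-steerable kernels by steering the intertwiners of the stabilizer, which avoids the Clebsch-Gordan coefficients of the Lorentz group. Between four-vector features, at a massive momentum with four-velocity $u$, this gives the two projectors $u^\mu u_\nu$ and $\Delta^\mu{}_\nu=\delta^\mu{}_\nu-u^\mu u_\nu$. The identity kernel is then stored as
\[
\delta^\mu{}_\nu=u^\mu u_\nu+\Delta^\mu{}_\nu .
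\]
At rapidity $\tau$ the left side has Frobenius norm $2$, while the first term on the right has norm $\cosh 2\tau$. A rounding error in one weight is amplified by about $e^{2\tau}$.

In this example the cure is to use $\delta^\mu{}_\nu$ and $u^\mu u_\nu$ instead. We ask how far a steered basis can be improved in general, by changing it or by adding redundant kernels.

\subsection{The condition number of a steerable basis}

Let $G\le \mathrm{SL}(d,\R)$, and let $\cO=G\cdot x_0\subset\R^d$ be an orbit with stabilizer $H$. Given finite-dimensional complex representations $V_l$ and $V_j$, a kernel on $\cO$ is steerable if
\begin{equation}\label{constraint}
K(g\cdot x)=\rho_j(g)K(x)\rho_l(g)^{-1}.
\end{equation}
We write $W=\Hom(V_l,V_j)$ and abbreviate the right side as $gK(x)$. Any representation can occur as $W$, by taking $V_l$ trivial. Steering identifies the solutions of \eqref{constraint} with the space $W^H$ of $H$-fixed vectors, through $K(g\cdot x_0)=gv$. We use this identification throughout, and assume that $n=\dim W^H\geq1$.

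A \emph{dictionary} is a finite family $\cD=\{K_1,\dots,K_N\}$ that spans the steerable kernels on $\cO$. Fix a norm on $W$. The condition number of $\cD$ at $x$ is
\begin{equation}\label{kappa}
\kappa(\cD,x)=\sup_{K\neq0}\ \inf\left\{\frac{\sum_i|w_i|\,\|K_i(x)\|}{\|K(x)\|}\ ;\ \ K=\sum_i w_iK_i\right\}\ \geq 1 .
\end{equation}
For a basis the weights are unique, and $\kappa$ measures the loss of relative accuracy. Indeed, relative errors of size $\varepsilon$ in the weights change $K(x)$ by at most $\varepsilon\kappa\|K(x)\|$. For a Euclidean norm, averaging over signs shows that the change can be as large as $\varepsilon\kappa\|K(x)\|/\sqrt n$.

Rescaling the $K_i$ does not affect $\kappa$, and changing the norm affects it by a bounded factor. Invariant functions of $x$ are constant on $\cO$, so arbitrary radial profiles are already accounted for.

We call $\cD$ \emph{stable} if $\kappa(\cD,\cdot)$ is bounded on $\cO$. To quantify instability, let $\tau(g)$ be the logarithm of the operator norm of $g$ on $\R^d$, which for a Lorentz transformation is its rapidity. Put
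\[
\cO_\tau=\{g\cdot x_0\,;\ \tau(g)\le\tau\},\qquad
\kappa_N(\tau)=\inf_{|\cD|\le N}\ \sup_{x\in\cO_\tau}\kappa(\cD,x).
\]
The dictionary may be tailored to $\tau$, and $N=n$ corresponds to the best basis. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $W$, its norm and $x_0$, and on the basis when a fixed one is being discussed. They never depend on $x$, $\tau$ or $N$.

Our main result concerns $\mathrm{SO}^+(1,3)$, irreducible types $(l_L,l_R)$ and $(j_L,j_R)$, and kernels that depend on a tuple of future-directed timelike or null momenta. If the momenta span a space of dimension $r$, then for all $N\ge n$ and $\tau\ge0$,
\begin{equation}\label{main}
\kappa_N(\tau)\asymp
\begin{cases}
1, & r=1,\\[2pt]
\big(1+e^{\tau}/N\big)^{2\min(j_L+l_L,\ j_R+l_R)}, & r=2,\\[2pt]
\big(1+e^{\tau}/\sqrt N\big)^{2(j_L+l_L+j_R+l_R)}, & r\ge3 .
\end{cases}
\end{equation}
This is proved in Theorems \ref{massive}--\ref{three}. For $r=1$ we also describe all stable bases, and show that the massive basis of \cite{garbarz} has the largest growth rate that any basis can have. The difference between $r=1$ and $r\ge2$ is an instance of a criterion for connected semisimple groups, Theorem \ref{criterion}.

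\subsection{Related work}

Steerable CNNs were introduced in \cite{cohenwelling}, and the description of their kernels through stabilizers appears in \cite{cohenhomogeneous}. Bases built from Clebsch-Gordan coefficients were obtained for 3D rotations in \cite{weiler} and for compact groups in \cite{lang}. Lorentz-equivariant architectures include \cite{bogatskiy}, which uses such coefficients, and \cite{zhdanov}, which parametrizes kernels implicitly. The closest work is \cite{garbarz}. It gives explicit steered bases for one momentum and does not discuss conditioning.

It is known that large boosts cause numerical trouble. The authors of \cite{spinner} point this out for learned local frames, and \cite{bierlich} studies the loss of precision in boost routines. The growth of massive spin projectors at high energy is visible in their classical expressions \cite{behrends}, and the restrictions imposed by the full massless stabilizer go back to \cite{weinberg}. We know of no earlier lower bound that applies to every steerable basis or dictionary. The quantity \eqref{kappa} is modeled on the pointwise condition number used to compare polynomial bases \cite{farouki}.

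Real spherical spaces are characterized by finiteness of multiplicities in \cite{kobayashi}, and their geometry at infinity is studied through finite-dimensional representations in \cite{kks,kkss}. Theorem \ref{criterion} belongs to this circle of ideas. In particular, the first step of its part (b) is the argument of \cite{vinberg} combined with the averaging of squares used in \cite{kks}.

The case $r\ge3$ of \eqref{main} rests on an area bound for polynomials in $z$ and $\bar z$, Lemma \ref{polya}. For polynomials in $z$ alone this is, up to the constant, P\'olya's inequality \cite{polya}.

\section{A simple criterion}

We begin with two observations that will be used repeatedly.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] Let $\cD=\{v_i\}\subset W^H$ be a dictionary. If $\|gv_i\|\ge\alpha\|v_i\|$ for all $i$, and $\|gv\|\le\beta\|v\|$ for some non-zero $v\in W^H$, then $\kappa(\cD,g\cdot x_0)\ge\alpha/\beta$.
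\item[(ii)] Let $W=\bigoplus_a W_a$ be a direct sum of representations, normed by the sum of the norms. Projecting a dictionary of $W$ to $W_a$ does not increase $\kappa$. A union of dictionaries of the $W_a$ has $\kappa$ at most the largest of theirs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $v=\sum w_iv_i$, then $\sum|w_i|\|gv_i\|\ge\alpha\|v\|\ge(\alpha/\beta)\|gv\|$. (ii) An expansion of a $W_a$-valued kernel projects to an expansion of the same kernel whose terms are no larger. For the union, expand each component separately.
\end{proof}

In the rest of this section $G$ is connected and semisimple. We choose coordinates in which it is closed under transposition, and recall some standard structure theory \cite{knapp}. There is an Iwasawa decomposition $G=\bar NAU$, where $U=G\cap \mathrm O(d)$ and $\bar N$ corresponds to the negative restricted roots. Let $M$ be the identity component of the centralizer of $A$ in $U$. Then $P=MA\bar N$ is the identity component of a minimal parabolic subgroup. The orbit $\cO$ is called \emph{real spherical} if $P$ has an open orbit in it. For the Lorentz group this says that $H$ has an open orbit on the celestial sphere.

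An irreducible representation $V$ carries an inner product for which $U$ is unitary and $A$ is self-adjoint. Let $\lambda$ be its highest restricted weight, and let $\pi$ be the orthogonal projection onto the corresponding weight space $V_\lambda$. Since $\bar N$ lowers weights,
\begin{equation}\label{top}
\|\pi(ma\bar n\,v)\|=e^{\lambda(\log a)}\|\pi(v)\|,\qquad ma\bar n\in P.
\end{equation}
If $v\neq0$, irreducibility shows that the analytic function $g\mapsto\pi(gv)$ is not identically zero. It is therefore non-zero on a dense open subset of $G$.

\begin{theorem}\label{criterion}
Let $G\le\mathrm{SL}(d,\R)$ be connected and semisimple, and let $\cO\subset\R^d$ be an orbit.
\begin{enumerate}
\item[(a)] If $\cO$ is real spherical, every $W$ admits a stable basis. Any union of bases for the irreducible summands of $W$ is stable.
\item[(b)] Otherwise there are an irreducible $W$ and $\delta>0$ such that every dictionary satisfies $\sup_{x\in\cO_\tau}\kappa(\cD,x)\ge c_{\cD}\,e^{\delta\tau}$ for all $\tau\geq0$, with $c_\cD>0$.
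\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{basic} we may take $W=V$ irreducible. Consider
\[
\Omega=\{y\in G\,;\ \mathfrak p+\mathrm{Ad}(y)\mathfrak h=\mathfrak g\},
\]
the union of the open double cosets $PyH$. It is non-empty and its complement is cut out by polynomials, so it is dense. It is semialgebraic, so it has finitely many connected components. Hence it consists of finitely many double cosets $Py_1H,\dots,Py_sH$.

For $v\in V^H$, equation \eqref{top} gives
\[
\|\pi(ma\bar n\,y_ih\,v)\|=e^{\lambda(\log a)}\|\pi(y_iv)\|.
\]
If $\pi(y_iv)=0$, then $\pi(gv)$ vanishes on an open set, and so $v=0$. Thus each $v\mapsto\|\pi(y_iv)\|$ is a norm on $V^H$. Fix a unit vector $v_0\in V^H$. The finitely many norms just found are equivalent to $\|v\|$, so
\begin{equation}\label{compare}
\|\pi(gv)\|\asymp\|v\|\,\|\pi(gv_0)\|,\qquad v\in V^H,
\end{equation}
uniformly for $g\in\Omega$. By continuity this holds for all $g\in G$.

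Since $G=PU$, the function $w\mapsto\max_{u\in U}\|\pi(uw)\|$ is a norm on $V$. Replace $g$ by $ug$ in \eqref{compare} and maximize over $u$, to get $\|gv\|\asymp\|v\|\,\|gv_0\|$. The common factor $\|gv_0\|$ cancels in \eqref{kappa}, so every basis of $V^H$ is stable.

\medskip
(b) \emph{Step 1: there is an irreducible $V$ with $\dim V_\lambda=1$ and $\dim V^H\ge2$.} The Zariski closure $Z\subset\C^d$ of $\cO$ is irreducible, of complex dimension $\dim\cO$. The orbits of the complexified group $P_\C$ have maximal dimension on a Zariski open subset of $Z$. This subset meets $\cO$, so the maximal dimension is less than $\dim Z$. Rosenlicht's theorem \cite{rosenlicht} says that the transcendence degree of the field of invariant rational functions is the codimension of a generic orbit. Hence there is a non-constant $P$-invariant rational function $f$. Passing to its real or imaginary part, we take $f$ real.

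Let $\mathcal R$ be the ring of real polynomial functions on $\cO$. The ideal $I=\{b\in\mathcal R\,;\ fb\in\mathcal R\}$ is non-zero and $P$-stable, so it contains a non-zero finite-dimensional $P$-module. In this module the $\bar N$-fixed vectors form a non-zero space, on which $A$ is diagonalizable over $\R$. Choose a joint eigenspace, and a basis $b_1,\dots,b_k$ of it that is orthonormal for an $M$-invariant inner product. Then
\[
b=\sum_i b_i^2\in I\qquad\text{and}\qquad b'=fb
\]
are linearly independent $P$-eigenvectors in $\mathcal R$ with the same character.

Since $\mathfrak p_\C$ contains a Borel subalgebra, $b$ and $b'$ generate two copies of one irreducible complex $G$-module $E$, and correspond to the same $P$-eigenvector $e\in E$. Put $V=E^*$. Evaluation at $x$ in the two copies gives steerable kernels $K,K':\cO\to V$ with $\langle e,K(x)\rangle=b(x)$ and $\langle e,K'(x)\rangle=b'(x)$. They are independent, so $\dim V^H\ge2$. By the Poincar\'e--Birkhoff--Witt theorem, $E$ is generated from $e$ by positive restricted root vectors. Its lowest restricted weight space is therefore $\C e$, and dually $\dim V_\lambda=1$.

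\emph{Step 2: any such $V$ satisfies the conclusion.} Let $\cD=\{v_i\}$, with zero vectors discarded. Choose $y\in G$ such that $\pi(yv_i)\ne0$ for all $i$. Since $\dim V^H>\dim V_\lambda$, there is a non-zero $v\in V^H$ with $\pi(yv)=0$.

Fix $X$ in the open positive chamber of $\mathfrak a$, and let $\delta_0>0$ be the gap between $\lambda(X)$ and the next eigenvalue of $X$ on $V$. For $g_t=e^{tX}y$ and $t\ge0$,
\[
\|g_tv_i\|\ge e^{t\lambda(X)}\|\pi(yv_i)\|,\qquad
\|g_tv\|\le e^{t(\lambda(X)-\delta_0)}\|yv\|.
\]
Lemma \ref{basic} gives $\kappa(\cD,g_t\cdot x_0)\ge c\,e^{\delta_0t}$ with $c=c(\cD)>0$. As $\tau(g_t)\le t\|X\|+\tau(y)$ and $\kappa\geq1$, we may take $\delta=\delta_0/\|X\|$.
\end{proof}

\section{Examples}

\subsection{SO$^+(d_+,d_-)$}

\begin{corollary}\label{indefinite}
Let $d_\pm\ge1$ and $d_++d_-\ge3$, and let $\mathrm{SO}^+(d_+,d_-)$ act on a tuple of vectors. If the vectors lie on a line through the origin, every $W$ has a stable basis on their orbit. Otherwise the kernels from scalars to vectors have no stable dictionary.
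\end{corollary}

\begin{proof}
In the first case the orbit is a point, or is isomorphic to the orbit of one non-zero vector $x$. Use coordinates adapted to $P$ in which $x^2=2x^+x^-+x_\perp^2$. Then $P$ contains the null rotations $x_\perp\mapsto x_\perp+x^+t$, which fix $x^+$, and the boosts that rescale $x^+$. The $P$-orbit of any point with $x^+\neq0$ is therefore open in its quadric. Such points exist in $\cO$, so Theorem \ref{criterion}(a) applies.

In the second case the vector representation contains two independent $H$-fixed vectors, and its highest restricted weight space is a line. Step 2 above applies.
\end{proof}

\subsection{The Lorentz group SO$^+(1,3)$}

Let $V_{p,q}$ be the space of polynomials in $\zeta\in\C^2$ and $\bar\zeta$ that are homogeneous of degree $p$ in $\zeta$ and $q$ in $\bar\zeta$. It is the irreducible representation $(p/2,q/2)$ of $\mathrm{SL}(2,\C)$. We take the action and the norm to be
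\[
(gv)(\zeta)=v(g^\dagger\zeta),\qquad \|v\|=\max_{|\zeta|=1}|v(\zeta)|.
\]
The action respects products of polynomials. A four-vector $x$ is identified with the Hermitian form $x(\zeta)=\zeta^\dagger(x^\nu\sigma_\nu)\zeta\in V_{1,1}$.

For a unit spinor $\xi$, let $b_{\xi,\tau}$ be the boost with eigenvalue $e^{\tau/2}$ on $\xi$ and $e^{-\tau/2}$ on $\xi^\perp$. Writing $\mu=(p+q)/2$, homogeneity gives
\begin{equation}\label{growth}
e^{-\mu\tau(g)}\|v\|\le\|gv\|\le e^{\mu\tau(g)}\|v\|,\qquad
\|b_{\xi,\tau}v\|\ge e^{\mu\tau}|v(\xi)|.
\end{equation}

From now on $V_l=(l_L,l_R)$ and $V_j=(j_L,j_R)$ are irreducible, and
\[
\bar p=2(j_L+l_L),\qquad \bar q=2(j_R+l_R).
\]
The sum $\bar p+\bar q$ is even, since otherwise $-1\in\mathrm{SL}(2,\C)$ forces every kernel to vanish. The Clebsch-Gordan series reads
\begin{equation}\label{series}
W\simeq\bigoplus_{p=2|j_L-l_L|}^{\bar p}\ \bigoplus_{q=2|j_R-l_R|}^{\bar q}V_{p,q},
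\end{equation}
with $p$ and $q$ running in steps of two. We give $W$ the sum of the norms.

\subsubsection{Massive particles}

Take $x_0=(m,0,0,0)$ with $m>0$, whose stabilizer is $\mathrm{SU}(2)$. Under this group $V_{p,q}$ is the product of spins $p/2$ and $q/2$. It contains one invariant if $p=q$ and none otherwise. The summands $V_{p,p}$ of \eqref{series} have $p=p_0+2k$ for $0\le k\le n-1$, where
\begin{equation}\label{topdegree}
p_0+2(n-1)=\min(\bar p,\bar q).
\end{equation}
The \emph{Clebsch-Gordan basis} consists of the kernels
\begin{equation}\label{coupled}
Y_k(x)=x(\zeta)^{p_0+2k},\qquad 0\le k\le n-1,
\end{equation}
one in each of these summands. The \emph{spin basis} is the basis of \cite{garbarz}, here over $\C$. It has one kernel $T_S$ for each spin $S$ common to $V_l$ and $V_j$. The matrix $T_S(x_0)$ identifies the two spin-$S$ subspaces and vanishes on the other spins.

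\begin{theorem}\label{massive}
Let $x$ be a point of rapidity $\tau$ on a massive orbit.
\begin{enumerate}
\item[(a)] A basis is stable if and only if it can be ordered as $K_0,\dots,K_{n-1}$ with $K_k\in\operatorname{span}(Y_0,\dots,Y_k)$.
\item[(b)] Every basis has $\kappa(\cB,x)\lesssim e^{2(n-1)\tau}$, and the spin basis has $\kappa(\cB,x)\asymp e^{2(n-1)\tau}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E=x^0+|\vec x|=me^\tau$, the largest eigenvalue of $x^\nu\sigma_\nu$. Then
\begin{equation}\label{normformula}
\Big\|\sum_kc_kY_k(x)\Big\|=E^{p_0}\sum_k|c_k|E^{2k}.
\end{equation}
Define the degree of a non-zero kernel as the largest $k$ with $c_k\ne0$.

(a) Let $K_i=\sum_kc_{ki}Y_k$ be a basis, with degrees $d_i$. Form the matrix with entries $c_{ki}E^{2k}$ and normalize its columns in $\ell^1$. By \eqref{normformula}, $\kappa(\cB,x)$ is the $\ell^1$ operator norm of the inverse of this matrix. As $E\to\infty$, column $i$ converges to a phase times the $d_i$-th coordinate vector. So the inverse is bounded on $E\ge m$ exactly when the $d_i$ are distinct, which is the stated condition.

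(b) For $K=\sum w_iK_i$ and $E\geq m$, equation \eqref{normformula} gives
\[
\sum_i|w_i|\|K_i(x)\|\lesssim E^{p_0+2(n-1)}\|w\|,\qquad \|K(x)\|\gtrsim E^{p_0}\|w\|.
\]
This proves the upper bound. If all $K_i$ have degree $n-1$, the bound is attained by $K=Y_0$. It remains to show that every $T_S$ has degree $n-1$.

By the symmetry between $L$ and $R$ we may assume $\bar p\le\bar q$. Use the uncoupled bases $|m_L,m_R\rangle$, on which a boost along the $z$ axis acts by $e^{\tau(m_L-m_R)}$. Let $h=j_L-j_R$, and consider the entry
\[
\langle j_L,-j_R|\,T_S(x_0)\,|-l_L,h+l_L\rangle
=\langle j_L,-j_R|S\,h\rangle\,\langle S\,h|-l_L,h+l_L\rangle .
\]
The triangle conditions give $|h|\le S\le l_L+l_R$, and $\bar p\le\bar q$ gives $h+l_L\le l_R$. Hence $|h+l_L|\le l_R$, and both $\mathrm{SU}(2)$ coefficients obey the selection rules. In each of them the first magnetic number is extremal. Racah's formula then has a single term \cite{varshalovich}, so both are non-zero.

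Steering along the $z$ axis multiplies this entry by
\[
e^{\tau(j_L+j_R)}\,e^{\tau(h+2l_L)}=e^{\bar p\tau}.
\]
By \eqref{topdegree} and \eqref{normformula}, such growth requires degree $n-1$.
\end{proof}

For example, between symmetric traceless tensors of rank $s$ we have $n=s+1$. The spin basis then has condition number of order $\gamma^{2s}$, where $\gamma=\cosh\tau$.

\subsubsection*{Comment: how much of Clebsch-Gordan is needed}

The matrices $Y_k(x_0)$ lie in inequivalent summands of $W$, so they are orthogonal for the Frobenius product. By Theorem \ref{massive}, applying Gram-Schmidt to any stable basis, in order of degree, returns the Clebsch-Gordan basis up to scaling.

One need not carry out this last step. Suppose $V_l=V_j$, so that $p_0=0$. Let $C(x)$ be obtained by steering $J_1^2+J_2^2+J_3^2$, where the $J_i$ generate rotations. It has $n$ distinct eigenvalues, so $1,C,\dots,C^{n-1}$ is a basis. Each steered $J_i$ has norm $\lesssim e^\tau$, so $C^k$ has degree at most $k$. This basis is therefore stable, and it is built without any coupling coefficients.

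\subsubsection{Massless particles}

On the future light cone we impose \eqref{constraint} exactly, with the full stabilizer $\mathrm{ISO}(2)$. The transverse projectors of \cite{garbarz} depend on an auxiliary null vector and solve the constraint only up to gauge terms. The next statement is not about them.

\begin{theorem}\label{massless}
On the future light cone, the kernels \eqref{coupled} form a stable basis. Up to order and scaling it is the only stable basis.
\end{theorem}

\begin{proof}
Take $x_0(\zeta)=|\zeta_1|^2$. Its stabilizer acts on polynomials by the substitutions
\[
(\zeta_1,\zeta_2)\mapsto(e^{i\theta}\zeta_1,\ e^{-i\theta}\zeta_2+t\zeta_1),\qquad \theta\in\R,\ t\in\C.
\]
An invariant in $V_{p,q}$ must be a multiple of $\zeta_1^p\bar\zeta_1^q$, with $p=q$. So \eqref{coupled} is again a basis and \eqref{normformula} still holds. In particular this basis has $\kappa=1$.

Now $E$ ranges over all of $(0,\infty)$. As before, the limit $E\to\infty$ shows that the highest indices $k$ occurring in the elements of a stable basis are a permutation of $0,\dots,n-1$. The limit $E\to0$ shows the same for the lowest indices. The two lists have equal sums, so in each basis element the highest and lowest index coincide.
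\end{proof}

\subsubsection{Two independent momenta}

Now let $x_0$ be a tuple of future-directed timelike or null vectors. Two such vectors that are not proportional have a timelike sum. If the tuple spans a plane, a Lorentz transformation therefore takes that plane to the $(t,z)$ plane. Moving the base point shifts $\tau$ by a bounded amount, which only affects constants, so we assume this has been done.

\begin{theorem}\label{two}
If the momenta span a plane, then for all $N\ge n$ and $\tau\ge0$,
\[
\kappa_N(\tau)\asymp\big(1+e^\tau/N\big)^{\min(\bar p,\bar q)}.
\]
\end{theorem}

\begin{proof}
We first treat one summand $V_{p,q}$, say with $p\ge q$. The stabilizer consists of the matrices $\operatorname{diag}(e^{i\theta},e^{-i\theta})$. Put
\[
s=\tfrac12(p-q),\qquad \Phi=(\zeta_1\zeta_2)^s,\qquad L_+=|\zeta_1|^2,\qquad L_-=|\zeta_2|^2.
\]
Inspection of monomials shows that the invariants are the products $\Phi\,F(L_+,L_-)$, with $F$ a binary form of degree $q$. Note that $\mu=s+q$. If $q=0$ there is a single kernel and $\kappa=1$, so let $q\ge1$.

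\medskip
\emph{Lower bound.} Let $\xi_t=(\sqrt t,\sqrt{1-t})$ for $t\in I=[\frac13,\frac23]$. For an invariant $v=\Phi F$ we have $|v(\xi_t)|\asymp|F(t,1-t)|$, and the maximum of this over $I$ is comparable to $\|v\|$. The Remez inequality \cite{remez} states that a non-zero polynomial $f$ of degree at most $q$ satisfies $|f|\le\varepsilon\max_I|f|$ on a subset of $I$ of length $\lesssim\varepsilon^{1/q}$. Given $N$ invariants $v_i$, a union bound therefore provides $t\in I$ with
\[
|v_i(\xi_t)|\gtrsim N^{-q}\|v_i\|\qquad\text{for all }i.
\]
By \eqref{growth}, the boost $b=b_{\xi_t,\tau}$ satisfies $\|bv_i\|\gtrsim N^{-q}e^{(s+q)\tau}\|v_i\|$.

The form $L=(1-t)L_+-tL_-$ vanishes at $\xi_t$. In the eigenbasis of $b$, the only entry of a Hermitian form that grows under $b$ is its value at $\xi_t$. Hence $\|bL\|\lesssim1$. The invariant $v=\Phi L^q$ thus has $\|v\|\asymp1$ and $\|bv\|\lesssim e^{s\tau}$, uniformly in $t$. Lemma \ref{basic} gives $\kappa\gtrsim(e^\tau/N)^q$, and we always have $\kappa\ge1$.

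\medskip
\emph{Upper bound.} For independent real vectors $L,L'$ in the $(t,z)$ plane, consider the basis $\cB(L,L')=\{\Phi L^kL'^{\,q-k}\}_{k=0}^q$. Let $\vartheta$ be the sine of the Euclidean angle between the four-vectors $gL$ and $gL'$. We claim that
\begin{equation}\label{angle}
\kappa(\cB(L,L'),g\cdot x_0)\lesssim\vartheta^{-q}.
\end{equation}
For any $\Psi\in V_{2s,0}$ of norm one and any Euclidean orthonormal four-vectors $e,e'$, the polynomials $\Psi e^ke'^{\,q-k}$ are independent. Indeed, a non-trivial combination of them is a product of non-zero polynomials. By compactness,
\[
\sum_k|c_k|\lesssim\Big\|\sum_kc_k\Psi e^ke'^{\,q-k}\Big\|
\]
uniformly in $\Psi,e,e'$. Take $\Psi=g\Phi/\|g\Phi\|$, and let $e$ and $e''$ be the normalizations of $gL$ and $gL'$. Put $e'=(e''-ce)/\vartheta$, where $c$ is the cosine of the angle. For an invariant $v$, expand $gv$ in the $\Psi e^ke'^{\,q-k}$ and substitute for $e'$. This writes $gv$ in terms of the $\Psi e^ke''^{\,q-k}$, which have bounded norms, with coefficients $\lesssim\vartheta^{-q}\|gv\|$. This proves \eqref{angle}.

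First take the single basis $\cB(L_+,L_-)$, and let $\tau(g)\le\tau$. The null vectors $gL_\pm$ have Minkowski product $\frac12$ and energies at most $e^\tau/2$. Their spatial angle $\omega$ therefore satisfies $1-\cos\omega\ge2e^{-2\tau}$. Since $c=(1+\cos\omega)/2\in[0,1]$, we get $\vartheta^2\ge1-c\ge e^{-2\tau}$. Hence $\kappa\lesssim e^{q\tau}$ on $\cO_\tau$.

Next, for an integer $\nu\ge1$, take the union of the bases $\cB(e_0,L_\psi)$, where
\[
e_0=(1,0,0,0),\qquad L_\psi=(-\cos\psi,0,0,1),\qquad \psi\in\{0,\pi/\nu,\dots,\pi\}.
\]
Up to a rotation on the left and an element of $H$ on the right, $g$ is a boost of rapidity $\sigma\le\tau$ in a direction $(\sin\phi,0,\cos\phi)$ with $0\le\phi\le\pi$. Use light-cone coordinates along this direction, and omit the vanishing $y$ component. Then
\[
ge_0=(e^\sigma,\,0,\,e^{-\sigma}),\qquad
gL_\psi=\big(e^\sigma(\cos\phi-\cos\psi),\ \sin\phi,\ -e^{-\sigma}(\cos\phi+\cos\psi)\big).
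\]
Two of the $2\times2$ minors of this pair are $e^\sigma\sin\phi$ and $-2\cos\phi$. Hence
\[
|ge_0\wedge gL_\psi|\gtrsim e^\sigma(\sin\phi+e^{-\sigma}).
\]
Choose $\psi$ within $\pi/\nu$ of $\phi$, on the side of the nearer endpoint of $[0,\pi]$. Then $|\cos\phi-\cos\psi|\le(\pi/\nu)\sin\phi$, and so
\[
|ge_0|\,|gL_\psi|\lesssim e^\sigma(1+e^\sigma/\nu)(\sin\phi+e^{-\sigma}).
\]
Thus $\vartheta^{-1}\lesssim1+e^\tau/\nu$. By \eqref{angle}, these $(\nu+1)(q+1)$ kernels achieve $\kappa\lesssim(1+e^\tau/\nu)^q$ on $\cO_\tau$.

\medskip
\emph{Passing to $W$.} We use Lemma \ref{basic}(ii). For the lower bound, project to $V_{\bar p,\bar q}$. For the upper bound, take the union over all summands, each of which has $\min(p,q)\le\min(\bar p,\bar q)$. The second construction uses at most $C\nu$ kernels in total, for some $C=C(W)$. If $N\ge C$ choose $\nu=\lfloor N/C\rfloor$, and if $n\le N<C$ use the single bases.
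\end{proof}

\subsubsection{Three or more independent momenta}

If the momenta span at least three dimensions, their stabilizer in $\mathrm{SO}^+(1,3)$ fixes a timelike vector and two independent vectors orthogonal to it. It is therefore trivial, and $W^H=W$.

\begin{theorem}\label{three}
If the momenta span at least three dimensions, then for all $N\ge n$ and $\tau\ge0$,
\[
\kappa_N(\tau)\asymp\big(1+e^\tau/\sqrt N\big)^{\bar p+\bar q}.
\]
\end{theorem}

As before, we need a direction in which no element of the dictionary is small. The Remez inequality bounds the measure of the bad directions by $\varepsilon^{1/(p+q)}$, which would give $N$ in place of $\sqrt N$. The next lemma doubles that exponent.

\begin{lemma}\label{polya}
Let $p+q=2\mu\ge2$ be even, and let $f(z)=\sum_{i\le p,\,k\le q}a_{ik}z^i\bar z^k$ with $a_{pq}=1$. Then for all $\varepsilon>0$,
\[
\area\{z\in\C\,;\ |f(z)|\le\varepsilon\}\le C_{p,q}\,\varepsilon^{1/\mu}.
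\]
Consequently, for non-zero $v\in V_{p,q}$, the set of unit spinors $\xi$ with $|v(\xi)|\le\varepsilon\|v\|$ has measure at most $C'_{p,q}\,\varepsilon^{1/\mu}$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $p$ and $q$. Conjugating if necessary, assume $p\ge1$.

\medskip
\emph{Step 1: normalization.} A translation makes $a_{p-1,q}=0$. If now $f=z^p\bar z^q$, the area is $\pi\varepsilon^{1/\mu}$. Otherwise we use the rescaling $f\mapsto R^{-2\mu}f(Rz)$, which preserves the claim, to make the largest non-leading coefficient have modulus one.

The polynomials normalized in this way form a compact set. None of them has a zero of order $2\mu$. Such a polynomial would be $(z-z_0)^p(\bar z-\bar z_0)^q$, and $a_{p-1,q}=0$ would force $z_0=0$, leaving no non-leading coefficient.

There is $R_0\ge1$ such that $|f(z)|\ge|z|^{2\mu}/2$ outside $D=\{|z|\le R_0\}$. So only the part of the sublevel set inside $D$ remains to be estimated. Write $f(z+w)=\sum c_{ik}(z)w^i\bar w^k$, and set
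\[
m(z,s)=\sum_{i,k}|c_{ik}(z)|s^{i+k},\qquad
m_0(z,s)=\sum_{i+k\le\mu}|c_{ik}(z)|s^{i+k}.
\]
By compactness $\sum_{i+k<2\mu}|c_{ik}(z)|\gtrsim1$ on $D$. Therefore
\begin{equation}\label{gain}
m(z,s)\gtrsim s^{2\mu-1},\qquad z\in D,\quad 0<s\le1.
\end{equation}

\emph{Step 2: high-order vanishing occurs in one place only.} A non-zero element of $V_{p,q}$ cannot vanish to order greater than $\mu$ at two points of the Riemann sphere. To see this, move the points to $0$ and $\infty$ by $\mathrm{SL}(2,\C)$. There the monomial $z^i\bar z^k$ has orders $i+k$ and $2\mu-i-k$, which cannot both exceed $\mu$.

By compactness there is $\theta>0$ such that no non-zero polynomial of bidegree at most $(p,q)$ has $m_0(z,1)\le\theta m(z,1)$ at both $z=0$ and $z=1$. Define
\[
B_s=\{z\in\C\,;\ m_0(z,s)\le\theta\,m(z,s)\}.
\]
An affine change of variable shows that $B_s$ contains no two points at distance exactly $s$. The ratio $m_0/m$ is non-increasing in $s$, so $B_s\subset B_{s'}$ for $s<s'$. It follows that $B_s$ has diameter at most $s$.

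\medskip
\emph{Step 3: a local estimate.} For any disc $D'$ of radius at most $R_0s$ and any $\lambda>0$, we claim that
\begin{equation}\label{local}
\area\{z\in D'\,;\ |f(z)|\le\varepsilon,\ m_0(z,s)\ge\lambda\}\lesssim s^2(\varepsilon/\lambda)^{1/\mu}.
\end{equation}
This uses only the bound on the degree of $f$, so we may rescale to $s=1$. We may also assume $\varepsilon\le\lambda/2$, the other case being trivial.

At each point of the set, some derivative of $f$ of order $k$, with $1\le k\le\mu$, has modulus $\gtrsim\lambda$. Fix $\mu+1$ pairwise non-parallel directions. The $k$-th directional derivatives along them span all derivatives of order $k$. Hence $|\partial_\omega^kh|\ge c\lambda$ at that point, for one of these directions $\omega$ and for $h=\operatorname{Re}f$ or $h=\operatorname{Im}f$.

On a line parallel to $\omega$, this inequality holds on a bounded number of intervals. We use the one-dimensional sublevel estimate \cite{ccw}: if $h$ is real and $|h^{(k)}|\ge c\lambda$ on an interval, then $|h|\le\varepsilon$ on a subset of length $\lesssim(\varepsilon/\lambda)^{1/k}$. This is at most $(\varepsilon/\lambda)^{1/\mu}$. Integrating over the lines that meet $D'$, and summing over $k$, $\omega$ and $h$, gives \eqref{local}.

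\medskip
\emph{Step 4: summing over scales.} On $D\setminus B_1$ we have $m_0(z,1)\gtrsim1$ by \eqref{gain}. By \eqref{local}, this part contributes $\lesssim\varepsilon^{1/\mu}$.

For $s=1,\frac12,\frac14,\dots$, the set $D\cap(B_s\setminus B_{s/2})$ lies in a single disc of radius $s$. On this set,
\[
m_0(z,s)\ge m_0(z,s/2)>\theta\,m(z,s/2)\gtrsim s^{2\mu-1}.
\]
By \eqref{local} it contributes
\[
\lesssim s^2\big(\varepsilon/s^{2\mu-1}\big)^{1/\mu}=s^{1/\mu}\varepsilon^{1/\mu}.
\]
These contributions form a convergent geometric series. What remains is contained in $\bigcap_sB_s$, which has at most one point. This proves the area bound.

\medskip
\emph{Step 5: the sphere.} After a rotation and a rescaling, $\|v\|=v(0,1)=1$. Then $f(z)=v(1,z)$ has $a_{pq}=1$. For a unit spinor $\xi$ and $z=\xi_2/\xi_1$,
\[
|v(\xi)|=|f(z)|/(1+|z|^2)^\mu .
\]
The unit ball of $V_{p,q}$ is equicontinuous, so $|v(\xi)|\ge\frac12$ when $|z|$ exceeds some constant. For $\varepsilon<\frac12$, the inequality $|v(\xi)|\le\varepsilon$ therefore implies $|f(z)|\lesssim\varepsilon$. The spherical measure has bounded density in $z$, and the claim follows. For $\varepsilon\ge\frac12$ it is trivial.
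\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
As at the end of the proof of Theorem \ref{two}, it suffices to treat one summand $V_{p,q}$ with $\mu\ge1$.

\emph{Lower bound.} Given $N$ vectors $v_i$, Lemma \ref{polya} and a union bound provide a unit spinor $\xi$ with $|v_i(\xi)|\gtrsim N^{-\mu}\|v_i\|$ for all $i$. By \eqref{growth},
\[
\|b_{\xi,\tau}v_i\|\gtrsim N^{-\mu}e^{\mu\tau}\|v_i\|.
\]
On $V_{p,q}$ the same boost has an eigenvector with eigenvalue $e^{-\mu\tau}$. Lemma \ref{basic} gives
\[
\kappa\gtrsim N^{-\mu}e^{2\mu\tau}=(e^\tau/\sqrt N)^{p+q}.
\]

\emph{Upper bound.} By \eqref{growth}, any fixed basis $\cB$ has $\kappa(\cB,g\cdot x_0)\lesssim e^{2\mu\tau(g)}$. This settles the case of bounded $N$. Since $H$ is trivial, each translate $g_i^{-1}\cB$ is also a basis of kernels, and
\[
\kappa(g_i^{-1}\cB,\,g\cdot x_0)=\kappa(\cB,\,gg_i^{-1}\cdot x_0)\lesssim e^{2\mu\tau(gg_i^{-1})}.
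\]
The number $\tau(gg_i^{-1})$ is the distance between $g^{-1}e_0$ and $g_i^{-1}e_0$ in hyperbolic three-space.

For an integer $\nu\ge1$, put $R=\frac12\log\nu$. Choose the points $g_i^{-1}e_0$ to be a maximal $1$-separated set in the closed ball of radius $R$ around $e_0$. Comparing volumes, there are $\lesssim e^{2R}=\nu$ of them. Every point of the ball of radius $\tau$ lies within $\max(\tau-R,0)+1$ of one of them. So the union of the bases $g_i^{-1}\cB$ has $\lesssim\nu$ elements, and achieves $\kappa\lesssim(1+e^\tau/\sqrt\nu)^{p+q}$ on $\cO_\tau$.
\end{proof}

\subsubsection*{Comparing complex and real representations}

Suppose $W$ is the complexification of a real representation with a Euclidean norm. Splitting kernels and weights into real and imaginary parts shows that a real dictionary satisfies $\kappa_\R\le\kappa_\C\le\sqrt2\,\kappa_\R$. Conversely, the real and imaginary parts of a complex dictionary form a real dictionary, of at most twice the size and with no larger condition number. So the lower bounds hold for real kernels as they stand, and the upper bounds hold after at most doubling the number of kernels. Reducible types, such as $(j_L,j_R)\oplus(j_R,j_L)$, are handled summand by summand with Lemma \ref{basic}.

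\section{Conclusions}

Steering produces every solution of the kernel constraint on an orbit. For a connected semisimple group, stable bases of these solutions exist for all feature types exactly on the real spherical orbits. For a single four-momentum, the instability of the spin basis can be removed completely, and every stable basis determines the Clebsch-Gordan one. For two or more independent momenta it cannot be removed whenever the exponent in \eqref{main} is positive. Keeping $\kappa$ bounded up to rapidity $\tau$ then takes on the order of $e^\tau$ kernels if the momenta span a plane, and $e^{2\tau}$ if they span more.

These results concern the worst-case relative error of an expansion in steerable kernels, on a fixed orbit. With a redundant dictionary, our upper bounds choose which kernels to use according to $x$, and the lower bounds hold even with that freedom. We make no claim about how often the worst-case kernels arise in training.

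\begin{thebibliography}{99}

\bibitem{garbarz} A.~Garbarz, \emph{Bases of Steerable Kernels for Equivariant CNNs: From 2D Rotations to the Lorentz Group}, arXiv:2603.12459 (2026).

\bibitem{cohenwelling} T.~Cohen and M.~Welling, \emph{Steerable CNNs}, ICLR (2017).

\bibitem{cohenhomogeneous} T.~Cohen, M.~Geiger and M.~Weiler, \emph{A General Theory of Equivariant CNNs on Homogeneous Spaces}, NeurIPS (2019).

\bibitem{weiler} M.~Weiler, M.~Geiger, M.~Welling, W.~Boomsma and T.~Cohen, \emph{3D Steerable CNNs: Learning Rotationally Equivariant Features in Volumetric Data}, NeurIPS (2018).

\bibitem{lang} L.~Lang and M.~Weiler, \emph{A Wigner-Eckart Theorem for Group Equivariant Convolution Kernels}, ICLR (2021).

\bibitem{bogatskiy} A.~Bogatskiy, B.~Anderson, J.~Offermann, M.~Roussi, D.~Miller and R.~Kondor, \emph{Lorentz Group Equivariant Neural Network for Particle Physics}, ICML (2020), arXiv:2006.04780.

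\bibitem{zhdanov} M.~Zhdanov, D.~Ruhe, M.~Weiler, A.~Lucic, J.~Brandstetter and P.~Forr\'e, \emph{Clifford-Steerable Convolutional Neural Networks}, ICML (2024).

\bibitem{spinner} J.~Spinner, L.~Favaro, P.~Lippmann, S.~Pitz, G.~Gerhartz, T.~Plehn and F.~Hamprecht, \emph{Lorentz Local Canonicalization: How to Make Any Network Lorentz-Equivariant}, NeurIPS (2025), arXiv:2505.20280.

\bibitem{bierlich} C.~Bierlich, \emph{Lossy Lorentz boosts at ultra-relativistic energies: Numerical study and source survey of high-energy physics software}, arXiv:2610.21897 (2026).

\bibitem{behrends} R.~E.~Behrends and C.~Fronsdal, \emph{Fermi decay of higher spin particles}, Phys. Rev. \textbf{106} (1957) 345.

\bibitem{weinberg} S.~Weinberg, \emph{Feynman rules for any spin. II. Massless particles}, Phys. Rev. \textbf{134} (1964) B882.

\bibitem{farouki} R.~T.~Farouki and V.~T.~Rajan, \emph{On the numerical condition of polynomials in Bernstein form}, Comput. Aided Geom. Design \textbf{4} (1987) 191.

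\bibitem{kobayashi} T.~Kobayashi and T.~Oshima, \emph{Finite multiplicity theorems for induction and restriction}, Adv. Math. \textbf{248} (2013) 921.

\bibitem{kks} F.~Knop, B.~Kr\"otz and H.~Schlichtkrull, \emph{The local structure theorem for real spherical varieties}, Compos. Math. \textbf{151} (2015), arXiv:1310.6390.

\bibitem{kkss} F.~Knop, B.~Kr\"otz, E.~Sayag and H.~Schlichtkrull, \emph{Simple compactifications and polar decomposition of homogeneous real spherical spaces}, Selecta Math. \textbf{21} (2015), arXiv:1402.3467.

\bibitem{vinberg} E.~B.~Vinberg and B.~N.~Kimelfeld, \emph{Homogeneous domains on flag manifolds and spherical subgroups of semisimple Lie groups}, Funct. Anal. Appl. \textbf{12} (1978) 168.

\bibitem{polya} G.~P\'olya, \emph{Beitrag zur Verallgemeinerung des Verzerrungssatzes auf mehrfach zusammenh\"angende Gebiete}, Sitzungsber. Preuss. Akad. Wiss. (1928). See also E.~Crane, \emph{The Area of Polynomial Images and Preimages}, arXiv:math/0302189.

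\bibitem{knapp} A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser (2002).

\bibitem{rosenlicht} M.~Rosenlicht, \emph{Some basic theorems on algebraic groups}, Amer. J. Math. \textbf{78} (1956) 401.

\bibitem{varshalovich} D.~A.~Varshalovich, A.~N.~Moskalev and V.~K.~Khersonskii, \emph{Quantum Theory of Angular Momentum}, World Scientific (1988), Chapter 8.

\bibitem{remez} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer (1995), Section 5.1.

\bibitem{ccw} A.~Carbery, M.~Christ and J.~Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. \textbf{12} (1999) 981.

\end{thebibliography}
\end{document}
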